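\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{protocol}{Protocol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Agreement Without Good Faith}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative agreement theorems, from Aaronson's for Bayesians to those of Collina, Goel, Gupta and Roth for calibrated learners, assume that the parties report in good faith. We obtain their bounds on the number of rounds for self-interested parties, who may bluff, withhold, threaten and talk on the side. In our protocol a moderator draws a random schedule of at most $M$ turns, tells each party privately how many turns she will get, and pays only the last speaker, according to her accuracy. For every prior and in \emph{every} Nash or correlated equilibrium, the mean squared distance between the final forecast and a party's true final belief, averaged over the parties, is at most $1/(4(M+1))$. Two strategic Bayesians therefore $\eps$-agree with probability $1-\delta$ within $1/(\eps^2\delta)$ turns, which is Aaronson's bound for honest ones. The guarantee extends to vector forecasts and arbitrary decision problems, and degrades only linearly in $\gamma$ at $\gamma$-approximate equilibria.

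Equilibrium and the common prior can both be replaced by a regret condition that is efficiently attainable on adversarial sequences. Any party who meets it agrees with the output, whatever the others do, in a number of turns that does not depend on how many others there are. Finally, the private turn counts are essential in our model. Every finite public mechanism, whatever its length, stopping rule and bounded payments, has $\gamma$-equilibria with mean squared disagreement $\Omega(1/\log(1/\gamma))$, and this order is tight.
\end{abstract}

\section{Introduction}

Suppose that a hospital consults its own physicians together with several diagnostic models, each sold by a different vendor and each with access to different records. It would like them to confer until they agree. Aaronson \cite{Aar05} showed that a short conversation suffices for Bayesians, and Collina, Goel, Gupta and Roth \cite{CGGR} showed that tractable calibration conditions can stand in for Bayesian reasoning. Both results take it for granted that the parties are trying to report accurately at every turn. But a vendor wants its own model to receive the credit, and a model trained on an individual reward may learn to seek the same thing.

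Paying for accuracy does not settle the matter. Let two parties see independent uniform signs $x_1,x_2$, and let a binary label satisfy $\Pr[y=1\mid x]=\frac12+\frac{x_1+x_2}{20}+\frac{x_1x_2}{3}$. If each party is paid for the squared error she removes, the first to disclose her sign earns $\frac1{400}$ and the second earns $\frac1{400}+\frac19$. Each would rather wait. In longer conversations a party can also be kept quiet by the threat that others will stop informing her. We want a protocol that withstands such behavior in two respects:
\begin{enumerate}
\item The designer knows neither the information structure nor the equilibrium that the parties will settle on. The guarantee should hold for all of them, and should concern what the parties believe, since what they say may be a bluff.
\item Real parties optimize only approximately. The length of the conversation and the precision required of the parties should both be polynomial, and the rationality we assume should be attainable by an efficient learner.
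\end{enumerate}
We give such a protocol, and prove that no mechanism conducted entirely in public meets these requirements.

\subsection{Our Model and Results}

There are $n$ parties, each with private features that bear on a label $y$. They take turns posting proposals, which may be forecasts or actions, and a proposal $a$ has a score $U(a,y)\in[0,1]$. Between turns they may talk freely and may receive news. The output is the last proposal.

\paragraph{The Last-Word Protocol.}
A moderator draws the number of turns uniformly from $\{0,\dots,M\}$ and assigns each turn to a random party. Each party is told her own number of turns and nothing else about the schedule. Whoever speaks last is paid the score of her proposal, and no one else is paid.

\begin{theorem}[Informal, see Theorem \ref{thm:bayes} and Corollary \ref{cor:rounds}]
For every prior and every Nash or correlated equilibrium, with probability $1-\delta$:
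\begin{enumerate}
\item for labels in $[0,1]^d$ and $M\ge \frac{nd}{2\eps^2\delta}$, the final posterior means of all parties are within $\eps$ of each other and of the output;
\item for an arbitrary decision problem and $M\ge\frac{n}{\eps\delta}$, every party regards the output action as $\eps$-optimal.
\end{enumerate}
The same holds with probability $1-2\delta$ at every $\gamma$-equilibrium with $\gamma\le \frac1{4n(M+1)}$.
\end{theorem}

For honest parties, the bounds of \cite{CGGR} are $d/(\eps^2\delta)$ for two parties exchanging vectors, $O(1/(\eps\delta))$ for two parties exchanging actions, and $O(n/(\eps^2\delta))$ for $n$ parties exchanging scalars. We recover each of these up to a constant, with a total payment of at most $1$. The theorem also yields a finite-horizon counterpart of Ostrovsky's information aggregation theorem \cite{Ost12}, with error $O(1/\sqrt M)$ uniformly over priors and equilibria (Corollary \ref{cor:sep}).

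\paragraph{Prior-Free Guarantees.}
The proof uses a single kind of deviation: a party behaves as though she had one turn fewer, and spends the spare turn responding to what she has heard. We call her gain from such deviations her \emph{last-word regret}. Low last-word regret is a tractable relaxation of equilibrium, much as conversation calibration is a tractable relaxation of Bayesian rationality in \cite{CGGR}. Over many days the moderator can also learn whom to call on, and then each party's guarantee depends on her own behavior alone.

\begin{theorem}[Informal, see Theorems \ref{thm:online} and \ref{thm:learner}]
On any sequence of instances, a party with vanishing last-word regret cannot improve on the output by more than $2/(M+1)+o(1)$ per day, even if all other parties are adversarial. Vanishing regret against a class $\cR$ of responses is efficiently attainable, at a rate that depends logarithmically on $|\cR|$.
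\end{theorem}

\paragraph{Public Mechanisms.}
The moderator's only private disclosure about the future is one integer per party. Without private disclosures, the required precision becomes exponential.

\begin{theorem}[Informal, see Theorem \ref{thm:lower}]
If a finite public mechanism with payments in $[0,1]$ gives $\frac1{10}$-agreement with probability $1-\delta$ at all $\gamma$-equilibria, then $\gamma\le 4\cdot 2^{-1/(2\delta)}$.
\end{theorem}

This covers market scoring rules with any liquidity schedule and closing rule, and protocols that stop at the first agreement, with any payments attached. If parties overlook gains of less than a cent, a public mechanism needs stakes exponential in $1/\delta$, where ours needs $O(n^2/\delta)$. The construction uses news that arrives during the conversation. With four or more parties, fixed features and side talk suffice.

\subsection{Related Work}

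\paragraph{Agreement.}
The subject begins with Aumann \cite{Aum76} and Geanakoplos and Polemarchakis \cite{GP82}, and Aaronson \cite{Aar05} gave bounds that are independent of the prior. Our starting point is \cite{CGGR}, from which we take the three feedback settings, the repeated prior-free model, and the aim of replacing an intractable notion of rationality by a tractable one. Other work asks when agreement aggregates information \cite{FNW23,KS23,CGG25}, how to design short cooperative protocols efficiently \cite{BEHR26}, and how calibration affects collaborating language models \cite{Shi26}. In all of it the parties cooperate.

\paragraph{Prediction Markets.}
Strategic exchange of forecasts has been studied mainly through Hanson's market scoring rules \cite{Han03}. The closest result is Ostrovsky's \cite{Ost12}: with an infinite horizon, the price of a separable security converges to its value in every equilibrium. That theorem gives no rate. Chen et al.\ \cite{Chen10} exhibit bluffing, and bound the rate of convergence of a discounted market for a class of independent signals. With a fixed deadline, traders with complementary signals delay as long as they can \cite{GZC13,CW16}. Ban \cite{Ban18} designs truthful mechanisms for particular models of signals. We know of no earlier mechanism that guarantees agreement for all information structures and all equilibria with polynomial length and precision.

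\paragraph{Techniques.}
Lemma \ref{lem:shift} is akin to environmental equivalence in Myerson's Poisson games \cite{Mye98}, where removing oneself from a random population leaves its distribution unchanged. Neyman \cite{Ney99} showed that private information about the horizon can change the equilibria of a repeated game; he used it to create equilibria, while we use it to exclude them. Our learning algorithms combine exponential weights with importance weighting \cite{ACFS02} and the fixed-point method for regret against strategy transformations \cite{BM07,GGM08}.

\section{Preliminaries}

\subsection{Conversations}

Fix a set $\cA$ of proposals, a set $\cY$ of labels, a score $U:\cA\times\cY\to[0,1]$ and a default proposal $a_0$. Let $\Delta=1-\inf_yU(a_0,y)$. The settings of \cite{CGGR} are special cases.
\begin{itemize}
\item In the \emph{$d$-dimensional setting}, $\cA=\cY=[0,1]^d$, $U(a,y)=1-\|a-y\|_2^2/d$, and $a_0$ is the center of the cube, so $\Delta=1/4$. The \emph{canonical setting} is $d=1$.
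\item In the \emph{action setting}, $\cA$ is finite and $U$ is arbitrary, so $\Delta\le1$.
\end{itemize}

An \emph{instance} $\omega$ specifies a label $y$, private features $x_i$ for each party $i\in[n]$, and a rule for news. Turns are separated by \emph{interludes}. In an interlude each party may receive private news, which is a function of $\omega$, the public record, and the messages that the parties have sent so far. The parties may also exchange finitely many unscored messages, publicly or privately, in any fixed format. Empty interludes give the usual model.

A pure strategy maps what a party has observed to her next message, and a mixed strategy is a distribution over pure ones. All distributions in this paper have finite support.

\subsection{The Last-Word Protocol}

\begin{protocol}[\textsc{LastWord}]\label{prot}
The parameters are an integer $M\ge1$, a distribution $\lambda$ on $[n]$, and a stake $0<\kappa\le\min_i\lambda_i$.
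\begin{enumerate}
\item The moderator secretly draws $N$ uniformly from $\{0,\dots,M\}$, and then a \emph{schedule} $I_1,\dots,I_N$ i.i.d.\ from $\lambda$. Party $i$ is privately told her \emph{count} $N_i=|\{k:I_k=i\}|$. An interlude follows.
\item For $k=1,\dots,N$: the moderator privately calls on party $I_k$, who submits $a_k\in\cA$. This proposal is posted, and an interlude follows.
\item The moderator announces the end and outputs $a=a_N$.
\item When $y$ is revealed, party $I_N$ receives the prize $\frac{\kappa}{\lambda_{I_N}}U(a,y)$. No one else is paid, and no one is paid if $N=0$.
\end{enumerate}
The \emph{uniform} protocol has $\lambda_i=\kappa=1/n$, so its prize is $U(a,y)$.
\end{protocol}

Further interludes, for example between a call and its answer, would not affect any proof. For a profile of strategies $\sigma$, let $\Pi_i(\sigma)$ be party $i$'s expected prize. Her \emph{final view} $v_i$ is everything she has seen and sent when the end is announced. It includes $x_i$, $N_i$ and the output.

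\begin{definition}[Gap]
A \emph{response rule} is a map $r$ from views to proposals. Its gap for party $i$ is
\[
\Gap_i(r)=\E\big[U(r(v_i),y)-U(a,y)\big].
\]
\end{definition}

The gap measures how much party $i$ could still improve on the output once the conversation is over.

\subsection{Last-Word Deviations}

\begin{definition}[Last-Word Deviation]
Given a strategy $\sigma_i$ and a response rule $r$, define the strategy $\phi_r\sigma_i$ as follows. If $N_i=0$, stay silent. Otherwise act as $\sigma_i$ would with count $N_i-1$, until called for the $N_i$-th time. Then submit $r(v)$, where $v$ is the view just before this call with the count replaced by $N_i-1$, and stay silent afterwards. The gain from this deviation is
\[
\Gain_i(r)=\Pi_i(\phi_r\sigma_i,\sigma_{-i})-\Pi_i(\sigma).
\]
\end{definition}

\section{Agreement Among Strategic Bayesians}\label{sec:bayes}

In this section one instance is drawn from a prior, independently of the schedule. A profile is a \emph{$\gamma$-equilibrium} if no party can raise her expected prize by more than $\gamma$ by changing her strategy. We regard private coins, and the advice of any correlating device, as part of the features. The case $\gamma=0$ thus includes all Nash and correlated equilibria. Write $\Gap_i=\max_r\Gap_i(r)$. For vector labels, write $\mu_i=\E[y\mid v_i]$ for party $i$'s true final belief.

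\begin{theorem}\label{thm:bayes}
For every prior, every $\gamma$-equilibrium of the uniform protocol satisfies
\[
\frac1n\sum_{i=1}^n\Gap_i\le\frac{\Delta}{M+1}+n\gamma .
\]
\end{theorem}

\begin{corollary}\label{cor:rounds}
At every exact equilibrium of the uniform protocol, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item In the $d$-dimensional setting with $M+1\ge nd/(2\eps^2\delta)$, the points $a,\mu_1,\dots,\mu_n$ are pairwise within Euclidean distance $\eps$.
\item In the action setting with $M+1\ge n/(\eps\delta)$, every party has $\max_{b}\E[U(b,y)-U(a,y)\mid v_i]\le\eps$.
\end{enumerate}
At $\gamma$-equilibria with $\gamma\le 1/(4n(M+1))$, each holds with probability at least $1-2\delta$.
\end{corollary}

\begin{proof}
In the first case $\Gap_i=\E\|\mu_i-a\|_2^2/d$. If two of the points are more than $\eps$ apart, then $\sum_i\|\mu_i-a\|_2^2>\eps^2/2$. In the second case the stated maximum is nonnegative and has mean $\Gap_i$. In both cases apply Markov's inequality to the sum over $i$.
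\end{proof}

\begin{remark}[Outside Interests]
Suppose that each party also has an arbitrary payoff in $[0,B]$, depending for example on the output, and that prizes are multiplied by $W$. Every equilibrium of this game is a $(B/W)$-equilibrium of ours. So $W=4Bn(M+1)$ suffices for parties who want to bias the result.
\end{remark}

\begin{remark}[Existence]
With finite message sets the game is finite, so equilibria exist. In the canonical setting we may restrict proposals to multiples of $1/m$ for an even $m$. Theorem \ref{thm:bayes} applies unchanged, and $\E(\mu_i-a)^2\le\Gap_i+1/(4m^2)$.
\end{remark}

The idea of the proof is that a party who tends to disagree with the output would like one more turn, and she can secretly arrange to have one by pretending that her count is smaller. If her spare turn is the last of the conversation, no one has seen anything unusual, and what precedes it looks like a complete conversation. If it is not the last, the others may notice and retaliate, but then she would not have been paid anyway. The following lemma makes this exact.

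\begin{lemma}\label{lem:shift}
For every instance, profile $\sigma$, party $i$ and response rule $r$,
\[
\Pi_i(\phi_r\sigma_i,\sigma_{-i})=\kappa\cdot\E_\sigma\big[U(r(v_i),y)\,\one[N<M]\big].
\]
\end{lemma}

\begin{proof}
By linearity we may take the strategies to be pure. For a schedule $s$, let $P(s)$ be its probability and let $v_i(s)$ be the final view that $\sigma$ produces under it. Party $i$ is paid only under schedules of the form $(s,i)$, where $s$ has some length $m<M$. The lengths $m$ and $m+1$ are equally likely, so $P((s,i))=\lambda_iP(s)$.

Compare the run of $(\phi_r\sigma_i,\sigma_{-i})$ under $(s,i)$ with the run of $\sigma$ under $s$. Each party $j\ne i$ is told the same count in both. Party $i$ is told a count that is larger by one in the first run, and she subtracts one from it. The first $m$ calls are the same. By induction over the messages, all proposals, side talk and news coincide through the interlude after turn $m$. In the first run party $i$ is then called for the last time, and she submits $r(v_i(s))$. Her expected prize is therefore
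\[
\sum_{s:\,|s|<M}\lambda_iP(s)\cdot\frac{\kappa}{\lambda_i}\,U(r(v_i(s)),y),
\]
which is the claimed expression.
\end{proof}

We measure the quality of party $i$'s last words, and of last words overall, by
\[
Q_i=\frac1{\lambda_i}\E\big[U(a,y)\one[i\text{ speaks last}]\big],\qquad
Q=\sum_i\lambda_iQ_i=\E\big[U(a,y)\one[N\ge1]\big].
\]

\begin{lemma}\label{lem:key}
For every instance or distribution over instances, and every profile, party and response rule,
\[
\Gap_i(r)\le\frac{\Delta}{M+1}+\frac{\Gain_i(r)}{\kappa}+Q_i-Q .
\]
\end{lemma}

\begin{proof}
We have $\Pi_i(\sigma)=\kappa Q_i$. By Lemma \ref{lem:shift}, and because $U\le1$ when $N=M$,
\[
\E\,U(r(v_i),y)\le \frac{\Gain_i(r)}\kappa+Q_i+\frac1{M+1}.
\]
When $N=0$ the output is $a_0$, so $\E\,U(a,y)\ge Q+\frac{1-\Delta}{M+1}$. Subtract the second bound from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
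Let $r_i$ attain $\Gap_i$. The strategy $\phi_{r_i}\sigma_i$ is available to party $i$, so $\Gain_i(r_i)\le\gamma$. Average Lemma \ref{lem:key} over $i$. The terms $Q_i-Q$ cancel, and $1/\kappa=n$.
\end{proof}

\subsection{Information Aggregation}

Consider the canonical setting with a finite set of states $\theta$, a label $y(\theta)$, and a signal $x_i(\theta)$ among party $i$'s features. Following \cite{Ost12}, call the label \emph{separable} if there is no prior on states and no number $b$ such that $\Pr[y\ne b]>0$ while $\E[y\mid x_i]=b$ almost surely for every $i$.

\begin{corollary}\label{cor:sep}
If the label is separable, there is a constant $C$, depending only on the maps $y,x_1,\dots,x_n$, such that for every prior, every $\gamma$-equilibrium of the uniform protocol satisfies
\[
\E|a-y|\le C\sqrt{\frac{n}{4(M+1)}+n^2\gamma}.
\]
\end{corollary}

\begin{proof}
We use the dual form of separability, which also appears in \cite{Ost12}. Fix $b$. Form the matrix with rows indexed by pairs $(i,x)$, columns indexed by states with $y(\theta)\ne b$, and entries $(y(\theta)-b)\one[x_i(\theta)=x]$. By separability its kernel contains no nonzero nonnegative vector. Gordan's theorem then gives functions $f_i^b$ which, after scaling, satisfy
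\[
\operatorname{sign}(y(\theta)-b)\sum_if_i^b(x_i(\theta))\ge1\qquad\text{whenever }y(\theta)\ne b.
\]
This condition depends on $b$ only through one of finitely many sign patterns. We can therefore choose the functions so that $\sum_if_i^b(x_i(\theta))^2\le C^2$ for all $b$ and $\theta$. Since $f_i^a(x_i)$ is determined by $v_i$,
\[
\E|y-a|\le\sum_i\E\big[f_i^a(x_i)(y-a)\big]=\sum_i\E\big[f_i^a(x_i)(\mu_i-a)\big]\le C\Big(\sum_i\Gap_i\Big)^{1/2}
\]
by the Cauchy--Schwarz inequality. Now apply Theorem \ref{thm:bayes}.
\end{proof}

\section{Agreement Without a Prior}\label{sec:online}

We now drop both the prior and equilibrium. At the start of each day $t=1,\dots,T$, the moderator announces $\lambda^t$, each party picks a mixed strategy $\sigma_i^t$, and an adversary picks an instance $\omega^t$. These choices may depend on the past and on one another. In particular, dishonest parties may collude and may know $\omega^t$. Protocol \ref{prot} is then run with fresh randomness, and $y^t$ is revealed. We write $\E_t$ for expectation given the past and these choices, and compute $\Gain_i^t$, $Q_i^t$ and $Q^t$ under $\E_t$.

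\begin{definition}[Last-Word Regret]
For response rules $r=(r^1,\dots,r^T)$, each fixed at the start of its day, party $i$'s last-word regret is $\Reg_i(r)=\E\sum_t\Gain_i^t(r^t)$.
\end{definition}

\begin{theorem}\label{thm:online}
Let $n\ge2$ and $\kappa=\frac1{n(M+1)}$. The moderator can choose $\lambda^t$ with $O(n)$ arithmetic operations per day so that, for every adversary, all behavior of the parties, every $i$ and every $r$,
\[
\frac1T\,\E\sum_{t=1}^T\big[U(r^t(v_i^t),y^t)-U(a^t,y^t)\big]\le\frac2{M+1}+2\sqrt{\frac{n\ln n}T}+\frac{\Reg_i(r)}{\kappa T}.
\]
\end{theorem}

Only party $i$'s own regret appears. If $r^t$ returns the prediction of her base model, the theorem says that the output is nearly as accurate as that model. Other choices of $r$ give agreement and calibration.

\begin{corollary}\label{cor:online}
In the canonical setting, suppose that the right side of Theorem \ref{thm:online} is at most $g>0$ for party $i$ and rules $r$.
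\begin{enumerate}
\item If her private forecasts $b^t=r^t(v_i^t)$ satisfy $\frac1T\E\sum_t(b^t-a^t)(y^t-b^t)\ge-\xi$, then $\frac1T\E\sum_t(b^t-a^t)^2\le g+2\xi$.
\item If $r^t(v)$ is $a+\sqrt g\,f(v)$ clipped to $[0,1]$, for a test $f$ with values in $[-1,1]$, then $\frac1T\E\sum_tf(v_i^t)(y^t-a^t)\le\sqrt g$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, use $U(b,y)-U(a,y)=(b-a)^2+2(b-a)(y-b)$. For the second, clipping can only raise the score, so $U(r^t(v),y)-U(a,y)\ge2\sqrt g\,f(v)(y-a)-g$.
\end{proof}

The hypothesis of the first part holds with $\xi=0$ if $b^t$ is unbiased conditional on $(a^t,b^t)$. This is the conversation calibration of \cite{CGGR}, now asked only of a belief that is never announced. The second part shows that calibration of the announced output follows from incentives.

By Lemma \ref{lem:key}, the moderator need only ensure that $Q^t$ keeps up with every $Q_i^t$. This is a bandit problem whose arms are the parties. We use the standard bound for exponential weights (cf.\ \cite{ACFS02}).

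\begin{lemma}\label{lem:hedge}
Let $w^t$ be the distribution on $m\ge2$ options with $w^t_j\propto\exp(-\eta\sum_{s<t}\hat\ell^s_j)$. Suppose that $\hat\ell^t_j\ge0$, $\E_t\hat\ell_j^t=\ell_j^t$ and $\E_t\sum_jw_j^t(\hat\ell_j^t)^2\le K$. If $\eta=\sqrt{2\ln m/(KT)}$, then for every $j$,
\[
\E\sum_t\big(\langle w^t,\ell^t\rangle-\ell_j^t\big)\le\sqrt{2KT\ln m}.
\]
\end{lemma}

\begin{proof}
For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. So on day $t$ the logarithm of the total weight changes by at most $-\eta\langle w^t,\hat\ell^t\rangle+\frac{\eta^2}2\sum_jw_j^t(\hat\ell_j^t)^2$. It starts at $\ln m$ and ends at no less than $-\eta\sum_t\hat\ell^t_j$. Rearranging and taking expectations gives the bound $\ln m/\eta+\eta KT/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online}]
Let $\alpha=1/(M+1)\le1/2$. The moderator runs exponential weights over the parties, with
\[
\lambda_j^t=(1-\alpha)w_j^t+\frac\alpha n,\qquad
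\hat\ell_j^t=\frac{(1-U(a^t,y^t))\,\one[j\text{ speaks last}]}{\lambda_j^t}.
\]
Then $\lambda_j^t\ge\kappa$ and $\ell_j^t=\frac M{M+1}-Q_j^t\in[0,1]$. Also $\E_t\sum_jw_j^t(\hat\ell_j^t)^2\le\sum_jw_j^t/\lambda_j^t\le2n$. Since
\[
Q_i^t-Q^t=\langle\lambda^t,\ell^t\rangle-\ell_i^t\le\alpha+\langle w^t,\ell^t\rangle-\ell_i^t,
\]
Lemma \ref{lem:hedge} gives $\E\sum_t(Q_i^t-Q^t)\le\alpha T+2\sqrt{nT\ln n}$. Sum Lemma \ref{lem:key} over the days and use $\Delta\le1$.
\end{proof}

It remains to show that low last-word regret is tractable. A self-interested learner may also want to exploit any bluff that pays, so we let her compete at the same time with a menu $\cS$ of arbitrary pure strategies.

\begin{theorem}\label{thm:learner}
Let $\cR$ be a finite set of response rules, let $\cS$ be a finite and possibly empty set of strategies, and let $m=|\cR|+|\cS|\ge2$. Party $i$ has an algorithm which, against any adversary and any other parties, keeps both $\Reg_i(r)$ for each fixed $r\in\cR$ and her expected regret to each $s\in\cS$ at most
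\[
\kappa\sqrt{2\,(1+|\cS|/\kappa)\,T\ln m}.
\]
Each day it evaluates at most $M+|\cR|$ rules, runs at most one strategy from $\cS$, and uses $O(Mm)$ further operations.
\end{theorem}

\begin{proof}
She runs exponential weights over $\cR\sqcup\cS$. On day $t$, after learning her count $c$, she builds a plan recursively, starting with a draw from $w^t$.
\begin{itemize}
\item If she draws $s\in\cS$, she plays $s$ with count $c$.
\item If she draws $r\in\cR$ and $c=0$, she stays silent.
\item If she draws $r\in\cR$ and $c\ge1$, she builds a plan for count $c-1$ with fresh draws. She follows it until her $c$-th call and then responds with $r$, as in a last-word deviation.
\end{itemize}
By construction her mixed strategy satisfies $\sigma_i^t=\sum_{r}w_r^t\,\phi_r\sigma_i^t+\sum_sw_s^t\,s$. Define the losses
\[
\ell_r^t=\frac M{M+1}-\frac{\Pi_i(\phi_r\sigma_i^t,\sigma^t_{-i})}\kappa,\qquad
\ell_s^t=\frac M{M+1}-\frac{\Pi_i(s,\sigma^t_{-i})}\kappa .
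\]
By linearity $\langle w^t,\ell^t\rangle=\frac M{M+1}-\Pi_i(\sigma^t)/\kappa$. Her gain on day $t$ from switching to option $j$ is therefore $\kappa(\langle w^t,\ell^t\rangle-\ell_j^t)$. At the end of the day she can compute
\[
\hat\ell_r^t=\big(1-U(r(v_i^t),y^t)\big)\one[N^t<M],\qquad
\hat\ell_s^t=\frac{\big(1-U(a^t,y^t)\big)\one[\text{her first draw was $s$ and she spoke last}]}{w_s^t\lambda_i^t}.
\]
The first estimate is unbiased by Lemma \ref{lem:shift}, and the second by the definition of the prize. Finally, $\E_t\sum_jw_j^t(\hat\ell_j^t)^2\le1+|\cS|/\lambda_i^t\le1+|\cS|/\kappa$, so Lemma \ref{lem:hedge} applies.
\end{proof}

Combining the two theorems gives concrete rates.

\begin{corollary}
A party who runs this algorithm with $\cS=\emptyset$ has average gap at most $g$ for every $r\in\cR$, using $M=O(1/g)$ turns and $T=O((n\log n+\log|\cR|)/g^2)$ days. A nonempty menu adds $O(n|\cS|\log(m)/g^3)$ days.
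\end{corollary}

\section{Public Mechanisms Need Exponential Precision}\label{sec:lower}

We return to a single conversation in the canonical setting, and ask whether some other payment or stopping rule could do the work of the private counts.

\begin{definition}[Public Mechanism]
A public mechanism is a finite rooted tree of public histories. At history $h$ there is an interlude. Then, with probability $p(h)$, the mechanism \emph{closes}: it outputs a forecast $a$ drawn from a distribution that depends on $h$, and pays each party $\pi_i(h,y)\in[0,1]$. Otherwise the parties simultaneously choose actions from finite sets, a chance move is drawn, and all of these are appended to $h$. At the leaves $p(h)=1$.
\end{definition}

Singleton action sets allow for turn taking and for public announcements. The depth of the tree, the meaning of the actions and the form of the payments are unrestricted.

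\begin{theorem}\label{thm:lower}
Let $0<\gamma<1$ and $J=\lceil\log_2(1/\gamma)\rceil$. For every $n$ and every public mechanism there are a prior with $y\in\{0,1\}$ and a $\gamma$-equilibrium in which
\[
\Pr\Big[|\mu_1-a|\ge\frac1{10}\Big]\ge\frac1{2(J+1)}.
\]
The same holds with $a$ replaced by $\mu_j$ for any $j\ne1$. If $n\ge4$ and the parties can talk publicly in the interludes, the prior can be chosen to involve no news.
\end{theorem}

The plan is to give party 1, whom we call Alice, a weak hint about $y$ and induce her to ignore it. Her reward for doing so is that she will be told $y$ itself. This reward outweighs the hint as long as it arrives before her stakes have halved. After $J$ halvings the stakes are negligible, so the mechanism closes between some two consecutive halvings, or after the last, with probability at least $1/(J+1)$. The work lies in defining the stakes for an arbitrary mechanism, and in keeping the other parties in equilibrium.

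Let $y$ be a uniform bit, and let the hint $z$ be a bit that equals $y$ with probability $3/5$, whichever value $y$ takes. A \emph{policy} maps public histories to actions. A \emph{script} consists of policies $\rho,\rho_0,\rho_1$ for Alice and sets of histories $H'\subseteq H$, such that no proper descendant of a member of $H'$ lies in $H$. Under the script, Alice is told $z$ at histories in $H$, and is also told $y$ at histories in $H'$. There is no other news. She follows $\rho$ until she is told $y$, and $\rho_y$ from then on. There are finitely many scripts.

Let $\beta$ be a profile of independent mixed policies for the other parties. A script is \emph{good for $\beta$} if, given its news, Alice's strategy is within $\gamma$ of a best response to $\beta$, and the mechanism closes in $H$ with probability at least $1/(J+1)$.

\begin{lemma}\label{lem:script}
For every $\beta$ there is a good script.
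\end{lemma}

\begin{proof}
By Kuhn's theorem we may take $\beta$ to be in behavior strategies, so the other parties act as chance moves. Let $V(h,q)$ be the largest expected payment that Alice can obtain from $h$ onward, if $\Pr[y=1]=q$ and she gets no news. It is convex in $q$. By backward induction choose $\rho$, $\rho_0$ and $\rho_1$ to be optimal from every history for $q=\frac12$, $0$ and $1$ respectively. Let $L(h,q)$ be the expected payment from following $\rho$, which is affine in $q$.

\emph{The stakes.} The function $G=V-L$ takes values in $[0,1]$, is convex in $q$, and vanishes at $q=\frac12$. Define the stakes at $h$ as
\[
s(h)=G(h,\tfrac25)+G(h,\tfrac35).
\]
Convexity gives $s(h)\le\frac15(G(h,0)+G(h,1))\le1$. Hence for $q\in\{\frac25,\frac35\}$ the advantage of learning $y$ at $h$ over following $\rho$ satisfies
\begin{equation}\label{eq:reward}
qG(h,1)+(1-q)G(h,0)\ge2s(h).
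\end{equation}

\emph{Their decay.} We make the following definitions on histories in which Alice has always followed $\rho$. Let $P(h'\mid h)$ be the probability of moving from $h$ to $h'$ under $\rho$ and $\beta$; these probabilities sum to $1-p(h)$. Playing $\rho(h)$ is one of Alice's options, so $G(h,q)\ge\sum_{h'}P(h'\mid h)G(h',q)$. Thus there is $\tau(h)\in[0,1]$ with
\[
\sum_{h'}P(h'\mid h)\,s(h')=\tau(h)\,s(h),
\]
where we take $\tau(h)=1$ if $s(h)=0$. Set $D=1$ at the root, and $D(h')=\tau(h)D(h)$ for each child $h'$ of $h$. Set $Z=s/D$ where $D>0$, and $Z=0$ elsewhere. After a step with $\tau=0$ the stakes are zero almost surely, so $s=DZ$ at every history of positive probability. Moreover,
\begin{equation}\label{eq:mart}
\sum_{h'}P(h'\mid h)Z(h')\le Z(h),\qquad\text{with equality if }\tau(h)D(h)>0.
\end{equation}

\emph{The choice of $H$.} Divide these histories into the bands $H_j=\{2^{-j-1}<D\le2^{-j}\}$ for $0\le j<J$, and $H_J=\{D\le2^{-J}\}$. As $D$ never increases, a path meets each band in one consecutive stretch, if at all. Let $H=H_j$ be a band in which play under $\rho$ closes with probability at least $1/(J+1)$. Alice will be told $y$ only at the last history of such a stretch, so the script has the same probability of closing in $H$.

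Once Alice departs from $\rho$ she gets no further news. A departure at $h$ before she has any news thus yields at most $V(h,\frac12)=L(h,\frac12)$, and following the script yields at least this much. So we need only consider her incentives after she enters $H$.

\emph{Case $j=J$.} Take $H'=\emptyset$, and let $h_1$ be the first history in $H$. Alice can gain at most
\[
\E\big[s(h_1)\one[h_1\text{ is reached}]\big]\le2^{-J}\,\E\big[Z(h_1)\one[h_1\text{ is reached}]\big]\le2^{-J}s(\text{root})\le\gamma,
\]
where the second inequality uses \eqref{eq:mart}.

\emph{Case $j<J$.} Take $H'=\{h\in H:\tau(h)D(h)\le2^{-j-1}\}$. From $h\in H\setminus H'$, play stays in $H$ until it closes or reaches some $h_2\in H'$. Equality holds in \eqref{eq:mart} on $H\setminus H'$, so
\[
\E\big[s(h_2)\one[h_2\text{ is reached}]\mid h\big]\ge2^{-j-1}Z(h)\ge\tfrac12s(h).
\]
Alice's belief at $h$ is some $q\in\{\frac25,\frac35\}$. By \eqref{eq:reward}, following the script from $h$ yields at least $L(h,q)+s(h)\ge V(h,q)$. Departing at $h$ yields at most $V(h,q)$. Once she is told $y$, the policy $\rho_y$ is optimal. So in this case her strategy is an exact best response.
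\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider pairs $(\nu,\beta)$, where $\nu$ is a distribution over scripts. Map such a pair to the set of all $(\nu',\beta')$ for which $\nu'$ is supported on scripts that are good for $\beta$, and each $\beta'_j$ is a best response to $(\nu,\beta_{-j})$. This set is convex, and it is nonempty by Lemma \ref{lem:script}. The map has a closed graph, because payments and closing probabilities are continuous in $(\nu,\beta)$ and goodness is defined by weak inequalities. Kakutani's theorem gives a fixed point $(\nu,\beta)$.

Draw a script from $\nu$, independently of $(y,z)$, and give it to Alice as her features. Let the other parties play $\beta$, and let everyone refrain from side talk and ignore it. This is a $\gamma$-equilibrium.

Condition on the script and on closing at some $h\in H$. Alice has followed $\rho$ up to $h$, so $(y,z)$ still has its prior distribution, and is independent of the output and of the other parties' views. Her belief $\mu_1$ is uniform on $\{\frac25,\frac35\}$ or on $\{0,1\}$. With probability at least $\frac12$ it is therefore at least $\frac1{10}$ away from $a$, and the same is true of each $\mu_j$. Closing in $H$ has probability at least $1/(J+1)$, which proves the bound.

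To remove the news when $n\ge4$, encode the news due at each history $h$ as $e_h\in\mathbb Z_7$; it is nothing, a value of $z$, or a value of $(z,y)$. Draw independent uniform keys $k_h\in\mathbb Z_7$. Add all the sums $e_h+k_h$ to Alice's features, and give all the keys to parties 2, 3 and 4. In the interlude at $h$ these three announce $k_h$, and Alice decodes with the majority value. All other talk is ignored. Alice learns exactly what she learned before. The keys are independent of the script and of $(y,z)$, and no single holder can change the majority. So every party's incentives are unchanged.
\end{proof}

In particular, $\Gap_1=\Omega(1/\log(1/\gamma))$. For fixed $n$ this order is attained by a discounted market, in the spirit of \cite{Chen10,Ost12}, run on a fine grid of forecasts.

\begin{proposition}
For finite $\cA$ and $0<n\gamma\le\frac12$, there is a public mechanism all of whose $\gamma$-equilibria satisfy $\frac1n\sum_i\Gap_i=O(1/\log(1/(n\gamma)))$.
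\end{proposition}

\begin{proof}
Let $N$ be uniform on $\{0,\dots,M\}$ and disclosed only by closing, and draw each speaker uniformly and in public. Each party receives $\frac12$, plus $\frac{2^{-k-1}}{M+1-k}(U(a_k,y)-U(a_{k-1},y))$ for each turn $k$ that she takes. Let $u_k=\E[U(a_k,y)\mid N\ge k]$, and let $\Gamma_k$ be the average gap given $N=k$. Play through the interlude after turn $k$ has the same distribution for every $N\ge k$. So the expected payment for turn $k$ is $2^{-k-1}(u_k-u_{k-1})/(M+1)$.

A party can follow her strategy until turn $k$, make her best proposal if that turn is hers, and repeat the standing proposal at all later turns. Summing the equilibrium conditions for these $n$ deviations gives
\[
\Gamma_{k-1}\le\sum_{j=k}^M2^{k-j}(u_j-u_{j-1})+2^{k+1}(M+1)n\gamma .
\]
Over $k=1,\dots,M$, the first terms add up to $\sum_{l=0}^{M-1}2^{-l}(u_M-u_l)\le2$. Since $\Gamma_M\le1$, the average gap is at most $3/(M+1)+2^{M+2}n\gamma$. Take $M=\lfloor\frac12\log_2(1/(n\gamma))\rfloor$.
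\end{proof}

\section{Discussion and Conclusion}

Collina, Goel, Gupta and Roth showed that fast agreement does not need Bayesian reasoning. Our results show that it does not need good faith either, provided that a moderator can observe the outcome, pay a prize and send one private integer to each party. The protocol does not make honesty a dominant strategy. Parties may still bluff along the way, but at no equilibrium can they leave the conversation with beliefs that typically differ much from the output. This suggests a way to assign credit when conversing models are trained on individual rewards, since the guarantee applies at any approximate equilibrium that training reaches.

Three limits should be stated. First, agreement need not pool all information: if the label is the parity of independent uniform bits held by different parties, no one gains by speaking first. Second, the guarantees of Section \ref{sec:online} hold in expectation and assume low day-by-day regret, so they do not cover a party who gives up prizes today for fear of retaliation tomorrow. Third, Theorem \ref{thm:lower} uses news or side talk. We do not know whether a public mechanism can achieve polynomial precision when it is able to prevent both.

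\end{document}
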